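# What Time-Aware Acyclicity Adds to Existential Rules over Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The stream reasoning language LARS⁺ has two criteria for chase termination: LWA, which ignores time, and TLWA, which does not. We ask whether a program outside LWA can express a new Boolean query while keeping its skolem chase polynomial. The answer depends on the data rate. If the chase is polynomial on all streams, the query is expressible in LWA, even if nulls are nested without bound. If it is polynomial only on the streams with at most $r$ facts per time point, this fails for every $r\ge2$. For $r=3$ we give such a program for which every program that agrees with it at rate 3 has a chase of size $2^{\Omega(h^{1/6})}$ at rate 8, where $h$ is the horizon. More generally, on every prefix-closed class of streams, we characterise the Boolean queries expressible by LWA programs and by programs that are TLWA on all timelines.

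## 1 Introduction

A stream reasoner often has to invent an object from one that it invented earlier, such as the next entry of a log or the next state of a tracked item. The language LARS⁺ of Urbani, Krötzsch, and Eiter (2022) supports this by adding existential rules to LARS (Beck et al. 2018). For example, the rule
$$@_T\,\mathsf{log}(X,V)\wedge U{=}T{+}1\wedge @_U\,\mathsf{high}(X)\to\exists V'.\,@_U\,\mathsf{log}(X,V')\wedge @_U\,\mathsf{wasHigh}(V',V)\tag{1}$$
extends the log of a sensor $X$ by a high reading.

Urbani et al. adapt weak acyclicity (Fagin et al. 2005) to streams in two ways. Their class LWA disregards time, has polynomial data complexity, and rejects (1). Their class TLWA accepts (1), but has 2ExpTime-complete data complexity. One would therefore like to use recursive invention only where the chase stays small. Is anything gained in that case, or could the program have been written in LWA?

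On static databases, nothing is gained. A skolem chase that terminates on all databases has nulls of bounded depth (Marnette 2009). The finitely many shapes of nulls can then be compiled away, which gives Datalog or weakly acyclic rules (Krötzsch and Rudolph 2011; Zhang et al. 2015). Terminating fragments beyond Datalog use the standard chase instead (Krötzsch et al. 2019; Bourgaux et al. 2021; Hanisch and Krötzsch 2024). Zhang et al. also capture polynomial time on ordered databases, and Calautti et al. (2022) bound the chase of guarded rules on individual databases.

These results do not answer the question for streams. Depth now grows with the horizon, and a chase that is small on each stream of a class may use exponentially many shapes across the class. Nor can a program simply simulate a chase engine, since it has no negation, no inequality, and no order on constants. Our contributions, all for Boolean queries, are as follows.

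- We characterise the expressive power of LWA, and of TLWA over all timelines, on every prefix-closed class of streams. Two parameters of the chase matter, and depth is not one of them. On the class of all streams, chase size alone decides.
- For efficiently computable rates $2^{O(t)}$ at time $t$, we show that TLWA captures the monotone queries decidable in time $2^{2^{O(h)}}$. At any rate that is not $2^{O(t)}$, it misses a monotone polynomial-time query.
- At every constant rate $r\ge2$, we show that a polynomial chase is strictly more expressive than LWA. The separations need no complexity assumptions.

## 2 Stream Queries in LARS⁺

**Syntax.** We recall the language from Urbani et al. (2022). A rule has the form $B\to\exists\vec V.H$. The head $H$ is a conjunction of atoms $b$ and $@_Tb$, with $b$ an ordinary function-free atom. The body may also contain $\top$, arithmetic atoms $T_1\le T_2$ and $T_1=T_2+T_3$, and window atoms $\boxplus^n\Box b$, $\boxplus^n\Diamond b$, and $\boxplus^n@_Tb$. At time $t$, the window atoms refer to all points, some point, and the point $T$ of $[\max(0,t-n),t]$. Time is a separate sort and is not existentially quantified. The universal variables of $H$, called the *frontier*, occur in $B$.

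A *stream* $D$ with *horizon* $h$ consists of finite sets $D(0),\dots,D(h)$ of null-free facts. They use a fixed finite set of extensional predicates, which do not occur in rule heads. We let $n$ be two plus the number of constants in $D$. The bounds $h^{O(1)}$ and $2^{O(h)}$ stand for $(h+2)^c$ and $2^{c(h+1)}$, with $c$ independent of $D$.

**Semantics.** For a program $P$, define a set $P_h$ of definite clauses as follows.

1. Instantiate the current time and all time variables over $[0,h]$, and write $p_t$ for $p$ at time $t$.
2. Turn $\Box$-windows into conjunctions and $\Diamond$-windows into one instance per time point.
3. Evaluate arithmetic atoms and $\top$. Discard instances that fail, or that place an atom outside its window or the timeline.
4. Replace each existential variable by a skolem term over the non-temporal frontier. Its function symbol is specific to the rule, the variable, and the time points of the head. Then split the heads.

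The set $P_h$ is computable in time $h^{O(1)}$, its clauses have boundedly many atoms, and $P_g\subseteq P_h$ for $g\le h$. The least model $\mathsf{ch}(P,D)$ of $P_h$ and $D$ is the skolem chase of Urbani et al., without their auxiliary facts. We say that $P$ *accepts* $D$ if $\mathsf{yes}_0\in\mathsf{ch}(P,D)$, for a nullary predicate $\mathsf{yes}$. A Boolean conjunctive query can be put in this form with one more rule.

A *homomorphism* from $D$ to a stream $D'$ of horizon at least $h$ is a map $\gamma$ on constants with $\gamma(D(t))\subseteq D'(t)$ for all $t\le h$. If $\gamma$ fixes the constants of $P$, induction on derivations gives
$$\gamma(\mathsf{ch}(P,D))\subseteq\mathsf{ch}(P,D').\tag{2}$$

**Acyclicity.** The *dependency graph* of a rule set has predicate positions as nodes. From each body position of a frontier variable, normal edges lead to its head positions, and special edges lead to the positions of the rule's existential variables. The set is *weakly acyclic* if no cycle contains a special edge.

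A program is in $\mathsf{LWA}$ if it is weakly acyclic once all temporal operators and arithmetic atoms are deleted. It is in $\mathsf{TLWA}$ if, *for every $h$*, its window-free version is weakly acyclic after grounding time over $[0,h]$ with predicates $p_t$. In the window-free version, $\boxplus^n\Box b$ becomes $b$, $\boxplus^n@_Tb$ becomes $@_Tb$, and $\boxplus^n\Diamond b$ becomes $@_Ub$ for a fresh $U$.

**Queries.** A *query* is a set of streams. A *class* is a set of streams closed under prefixes, which is natural since a reasoner sees every prefix of its input. A program *expresses $Q$ on a class $\mathcal K$* if the streams of $\mathcal K$ that it accepts are exactly those in $Q$. For $\rho:\mathbb N\to\mathbb N$, the class $\mathcal K_\rho$ of streams of *rate* $\rho$ is given by $|D(t)|\le\rho(t)$ for all $t$.

## 3 Expressivity

We measure a chase by how its facts depend on constants.

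**Definition 1.** The *support* of a fact is the set of constants in it, including those inside skolem terms. The *width* of $\mathsf{ch}(P,D)$ is the supremum of the sizes of supports. Its *multiplicity* is the supremum of the numbers of facts that have the same support.

**Example 1.** Take rule (1), its analogue for $\mathsf{low}$, and $@_0\,\mathsf{sensor}(X)\to\exists V.@_0\,\mathsf{log}(X,V)$. On streams where no sensor is high and low at once, the width is at most 1 and the multiplicity is $O(h)$. Yet nulls reach depth $h+1$, and at least $2^h$ shapes of nulls occur across these streams. Datalog rules that evaluate the logs into fresh predicates leave the width constant and the multiplicity polynomial.

**Theorem 1.** *Let $\mathcal K$ be a class and $Q$ a query.*

1. *$Q$ is expressible on $\mathcal K$ in $\mathsf{LWA}$ iff it is expressed on $\mathcal K$ by a program whose chases on $\mathcal K$ have width $O(1)$ and multiplicity $h^{O(1)}$.*
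2. *$Q$ is expressible on $\mathcal K$ in $\mathsf{TLWA}$ iff it is expressed on $\mathcal K$ by a program whose chases on $\mathcal K$ have width $2^{O(h)}$ and multiplicity $2^{2^{O(h)}}$.*

The given program need not satisfy any syntactic condition, and its chase need not terminate outside $\mathcal K$. In case 1, the program we construct has a single existential rule, which creates one null per time point.

The proof stores the shapes of the facts over each tuple of constants in hash tables. A positive program cannot detect collisions, nor can it tell that two constants differ. We therefore accept an inference only if it succeeds for every hash function and every equality pattern of the constants. A correct inference passes all these tests, while an incorrect one fails for a collision-free function and the true pattern.

On several natural classes, the two parameters reduce to one.

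**Corollary 1.** *On the class of all streams, a query is expressible*

1. *in $\mathsf{LWA}$ iff it is expressed by a program with chase size $(n+h)^{O(1)}$;*
2. *in $\mathsf{TLWA}$ iff it is expressed by a program with chase size $n^{2^{O(h)}}$.*

*Item 1 also holds on each class with $n=O(1)$, and item 2 on each class with $n=2^{O(h)}$.*

Hence no acyclicity notion that guarantees a polynomial skolem chase on all streams expresses more Boolean queries than $\mathsf{LWA}$.

For $\mathsf{TLWA}$, there is also a description that does not mention rules. Call $Q$ *monotone* if it is preserved by all homomorphisms that fix some given finite set of constants. In time bounds, we ignore the length of constant names.

**Theorem 2.**

1. *Let $\rho(t)=2^{O(t)}$ be computable in time $2^{O(t)}$. On $\mathcal K_\rho$, $\mathsf{TLWA}$ expresses exactly the restrictions of those monotone queries that are decidable on $\mathcal K_\rho$ in time $2^{2^{O(h)}}$.*
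2. *If $\rho$ is not $2^{O(t)}$, then some monotone polynomial-time query over two ternary predicates is not expressible on $\mathcal K_\rho$ in $\mathsf{TLWA}$.*

## 4 Streams of Bounded Rate

Corollary 1 requires a polynomial chase even when arbitrarily many facts arrive at once. If the rate is bounded, recursive invention does add expressive power at polynomial cost.

**Theorem 3.** *There is a program $P\in\mathsf{TLWA}$, over one ternary extensional predicate, with the following properties.*

1. *Its chase has size $h^{O(1)}$ on every stream of rate 3.*
2. *Let $F_h$ be the stream of horizon $h$ that has all eight facts over two constants at each time point. If a program $P'$ agrees with $P$ on all streams of rate 3, then $|\mathsf{ch}(P',F_h)|\ge2^{\Omega(h^{1/6})}$.*

*In particular, no program in $\mathsf{LWA}$ agrees with $P$ on all streams of rate 3.*

The program reads the facts at each time point as the allowed tuples of a constraint. It solves blocks of $m$ variables by creating one null per solution. Any two variables of a block share a constraint, so rate 3 leaves only $O(m)$ solutions per block. A single null can then record that all $m$ variables of a block are 0. Intuitively, a program of small width can only record where some 1s are, which forces it to pebble a graph with too few pebbles.

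With a weaker lower bound, one program serves for all constant rates above one.

**Theorem 4.** *There is a program $P\in\mathsf{TLWA}$ whose chase has size $h^{O(1)}$ on $\mathcal K_r$ for each fixed $r$, such that no program in $\mathsf{LWA}$ agrees with $P$ on $\mathcal K_2$.*

## 5 Conclusion

At polynomial cost, time-aware acyclicity adds no Boolean queries on unrestricted streams, but it does at every constant rate $r\ge2$. Theorem 1 identifies the source of the gain: nulls that depend on unboundedly many constants. We leave rate 1 open, except when the number of constants is bounded, where Corollary 1 applies. Our rewritings are large, and practical ones for programs like Example 1 remain to be found.

## A Proofs Section 3

We write $[m]=\{1,\dots,m\}$. We use two standard facts about Datalog over an order of length $N\ge2$ that is given by its minimum, successor, and maximum (see Dantsin et al. 2001).

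- **(D1)** A definable condition can be universally quantified over an interval, by iterating along the successor.
- **(D2)** Every relation on the order that is computable in time polynomial in $N$ is definable. This needs no negation, as the order is the only input.

### A.1 Running a different Datalog program for each horizon

Consider Datalog programs $\Pi_0,\Pi_1,\dots$, where $\Pi_h$ has input predicates $p_t$ for $t\le h$ and a nullary goal. Their constants come from one finite set $C\supseteq\{c_0,c_1\}$. Variables that occur only in a head range over a set $\mathsf{dom}$ containing $C$ and the input constants. The choice of $\mathsf{dom}$ does not affect the goal, since surplus elements can be mapped to $c_0$.

**Lemma 1.** *Suppose that $\Pi_h$ uses at most $k(h)$ variable names and is computable in time $s(h)$. Consider the query "for some $g\le h$, $\Pi_g$ derives its goal from the prefix of $D$ with horizon $g$". It is expressible in $\mathsf{LWA}$ if $k=O(1)$ and $s=h^{O(1)}$, and in $\mathsf{TLWA}$ if $k=2^{O(h)}$ and $s=2^{2^{O(h)}}$.*

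*Proof.* We create one *stamp* per time point and move the input to time 0:
$$\begin{aligned}
@_T\top&\to\exists S.\,@_T\,\mathsf{now}(S)\\
@_T\,\mathsf{now}(S)\wedge @_U\,\mathsf{now}(S')\wedge U{=}T{+}1&\to @_0\,\mathsf{next}(S,S')\\
@_T\,\mathsf{now}(S)\wedge @_T\,p(\vec X)&\to @_0\,p'(S,\vec X).
\end{aligned}\tag{3}$$
A predicate $\mathsf{dom}$ at time 0 collects $C$ and the constants of $D$. For each $g\le h$, carrying its stamp as an extra argument, we provide

- an order $O_g$ of length at least $\max(s(g),g+2)$, from whose length $g$ is easily computed;
- a set $V_g\subseteq O_g$ of at least $k(g)$ variable names;
- representations $A$ of all maps $V_g\to\mathsf{dom}$, with a relation $\mathsf{at}(A,v,c)$ meaning $A(v)=c$.

In the first case, $O_g$ is the lexicographic order on $d$-tuples over one constant and the stamps of $0,\dots,g$, for a large constant $d$. The set $V_g$ consists of its first $k$ elements, and maps are $k$-tuples over $\mathsf{dom}$.

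In the second case, we use repeated tupling as in Calì et al. (2010) and Urbani et al. (2022). For a large constant $a$, add
$$\begin{aligned}
@_0\,\mathsf{dom}(X)&\to @_0\,\mathsf{el}(X)\\
\mathsf{el}(X_1)\wedge\dots\wedge\mathsf{el}(X_a)&\to\exists Y.\,\mathsf{tup}(Y,\vec X)\\
@_T\,\mathsf{tup}(Y,\vec X)\wedge U{=}T{+}1&\to @_U\,\mathsf{el}(Y).
\end{aligned}\tag{4}$$
The nulls created at time $g$ correspond bijectively to the words of length $a^{g+1}$ over $\mathsf{dom}$. They represent the maps. Copy $\mathsf{tup}$, with its stamp, into a fresh predicate at time 0.

Let $O_g$ consist of the words over $\{c_0,c_1\}$. Its order is defined recursively as the lexicographic order on $O_{g-1}^a$, starting from $O_{-1}=\{c_0<c_1\}$. Let $V_g$ consist of the words with exactly one $c_1$. At level $-1$, put $\mathsf{at}(c,c_1,c)$ for all $c\in\mathsf{dom}$. At level $g$, derive $\mathsf{at}(A,v,c)$ if, for some $j\in[a]$, the $j$-th components satisfy $\mathsf{at}(A_j,v_j,c)$ and all other components of $v$ equal $\min O_{g-1}$.

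The rest is the same in both cases and uses Datalog rules at time 0. Simultaneous induction matches the first $g+1$ elements of $O_g$ with the stamps. By (D2), the syntax of $\Pi_g$ is available as relations on $O_g$, with variables named from $V_g$. For each atom occurrence $\alpha$ of $\Pi_g$ and map $A$, derive $\mathsf{holds}(\alpha,A)$ in three situations:

- $\alpha$ is an input atom whose instance under $A$ is recorded by (3);
- $\alpha$ is the head of a rule all of whose body atoms hold under $A$;
- $\mathsf{holds}(\beta,A')$, where $\beta$ has the same predicate as $\alpha$, and each argument of $\beta$ under $A'$ equals the corresponding argument of $\alpha$ under $A$.

The universal conditions are expressible by (D1). By induction in both directions, $\mathsf{holds}(\alpha,A)$ is derived iff the instance of $\alpha$ under $A$ is in the least model of $\Pi_g$ on the prefix. We derive $@_0\,\mathsf{yes}$ when a goal atom holds.

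In the first case, the only existential rule has no non-temporal frontier, so there is no special edge. In the second case, all special edges come from (4). The only paths from positions of $\mathsf{el}$ or $\mathsf{tup}$ to such positions follow $\mathsf{el}_t\to\mathsf{tup}_t\to\mathsf{el}_{t+1}$, so no special edge lies on a cycle. ∎

### A.2 Computing with small sets without negation

We use hashing modulo primes (Fredman et al. 1984). Fix $b,L,N\ge1$, and let $q$ range over the first $bN^2L+1$ primes. For $u\in\{0,1\}^L$, also read as a number, and for $U\subseteq\{0,1\}^L$, put
$$\mathsf{code}(u)=\{(q,\ u\bmod q,\ j,\ u_j): q\text{ as above},\ j\in[L]\},\qquad \mathsf{code}(U)=\bigcup_{u\in U}\mathsf{code}(u).$$
Codes are subsets of an index set $I$ of size polynomial in $b,L,N$. We treat them as bit vectors.

**Lemma 2.**

1. *If $|U|\le N$ and $\mathsf{code}(u)\subseteq\mathsf{code}(U)$, then $u\in U$.*
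2. *Let $G$ be a partial function on $\{0,1\}^L$ with $b'\le b$ arguments, given by a Boolean circuit. For fixed $b$, one can construct a monotone circuit $\hat G$, in time polynomial in $L$, $N$, and the circuit size, such that*
$$\hat G(\mathsf{code}(U_1),\dots,\mathsf{code}(U_{b'}))=\mathsf{code}(G(U_1\times\dots\times U_{b'}))$$
*whenever all $|U_i|\le N$.*

*Proof.* Two distinct $L$-bit numbers are congruent modulo at most $L$ primes. If $u\notin U$, some $q$ therefore separates $u$ from all of $U$, which proves item 1. Likewise, some $q^*$ makes reduction modulo $q^*$ injective on each $U_i$.

For $\iota\in I$, take a circuit for "$G(\vec u)$ is defined and $\iota\in\mathsf{code}(G(\vec u))$" and push its negations to the inputs. Given $q$ and residues $\vec m=m_1,\dots,m_{b'}$, replace the literal "bit $j$ of $u_i$ is $\beta$" by the input $(q,m_i,j,\beta)$ of the $i$-th argument. For each $i$, conjoin the non-emptiness test $(q,m_i,1,0)\vee(q,m_i,1,1)$ on that argument. Call the resulting monotone circuit $G_{\iota,q,\vec m}$. Output $\iota$ of $\hat G$ is
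$$\bigwedge_q\ \bigvee_{\vec m}\ G_{\iota,q,\vec m}.$$

If $\iota\in\mathsf{code}(G(\vec u))$ with all $u_i\in U_i$, then for every $q$ the disjunct with $m_i=u_i\bmod q$ is true, by monotonicity. Conversely, a true disjunct for $q^*$ reads exactly the bits of one $u_i\in U_i$ for each $i$. Hence $\iota\in\mathsf{code}(G(\vec u))$. ∎

**Lemma 3.** *Fix a program $P$. From $h$ and $w,\mu\ge1$, one can construct a Datalog program $\Pi$ with $O(w)$ variable names, in time polynomial in $h$, $\mu$, and $(w+1)^w$, with the following property. If $D$ has horizon $h$ and $\mathsf{ch}(P,D)$ has width at most $w$ and multiplicity at most $\mu$, then $\Pi$ derives its goal from $D$ iff $P$ accepts $D$.*

*Proof.* In the clauses of $P_h$, replace each constant $c$ by a fresh variable $X_c$ with a body atom $\mathsf{is}_c(X_c)$. The facts $\mathsf{is}_c(c)$ are included in $\Pi$ and treated as input. The least model $M$ is the chase together with these facts. The clauses are now constant-free, their head variables occur in their bodies, and they have at most $b$ body atoms, where $b\ge1$ depends only on $P$.

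*Templates.* Let $P$ have $c_P$ constants, and put $N=2^{w+c_P}(\mu+1)$. At most $N$ facts of $M$ have their support inside any given set of $w+c_P$ constants.

Every skolem term in $M$ is an argument of the fact that introduced it. That fact uses only constants of the term and of $P$. Hence each fact of $M$ has at most $\ell=w+aN$ distinct subterms, where $a$ is the largest predicate arity.

A *template* is a constant-free atom over the variables $x_1,\dots,x_w$ and the symbols of our clauses and inputs, with at most $\ell$ distinct subterms. Encode it by listing its distinct subterms in order of first appearance in post-order, with pointers to their arguments. After padding, templates are identified with words of a common length $L$, polynomial in $\ell$ and $h$. Renaming or identifying variables, matching, and testing equality take polynomial time on this representation. We use Lemma 2 with these $b,L,N$.

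Let $K=(b+1)w$. Below, $e$ and $E$ range over the equivalence relations on $[w]$ and $[K]$, respectively. For an atom $\varphi$, we use the following notation.

- $\varphi/E$ replaces each $x_i$ by the variable with the least index in the class of $i$; likewise for $\varphi/e$.
- For $f:[w]\to[K]$, $\varphi f$ replaces $x_i$ by $x_{f(i)}$. Also, $f^{-1}E$ relates $i,j$ iff $E$ relates $f(i),f(j)$.
- For a tuple $\vec a$ of constants, $\varphi[\vec a]$ replaces $x_i$ by $a_i$. Also, $\ker\vec a$ relates $i,j$ iff $a_i=a_j$.

Take a clause $\pi:\beta_1\wedge\dots\wedge\beta_{b'}\to\beta_0$, maps $\vec f=f_1,\dots,f_{b'}:[w]\to[K]$, and $E$. Define
$$G_{\pi,\vec f,E}(\varphi_1,\dots,\varphi_{b'})=\beta_0\theta$$
if the $\varphi_i$ are templates, a substitution $\theta$ satisfies $\beta_i\theta=(\varphi_if_i)/E$ for all $i\ge1$, and $\beta_0\theta$ is a template. Otherwise the value is undefined. This partial function is well defined and computable in polynomial time.

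*The program.* $\Pi$ has $w$-ary predicates $R_{e,\iota}$ for all $e$ and all $\iota\in I$. Its rules are as follows.

(a) For each input predicate $p$, indices $i_1,\dots,i_m\in[w]$, relation $e$, and $\iota\in\mathsf{code}(p(x_{i_1},\dots,x_{i_m})/e)$:
$$p(z_{i_1},\dots,z_{i_m})\to R_{e,\iota}(z_1,\dots,z_w).$$

(b) For all $\pi,\vec f,E$, rules that evaluate $\hat G_{\pi,\vec f,E}$ with one predicate over $z_1,\dots,z_K$ per gate. Input $\iota$ of the $i$-th argument is the atom $R_{f_i^{-1}E,\,\iota}(z_{f_i(1)},\dots,z_{f_i(w)})$. Output $\iota$ is called $S_{\pi,\vec f,E,\iota}$.

(c) For all $\pi,\vec f,e,\iota$:
$$\bigwedge_{E\,:\,E|_{[w]}=e}S_{\pi,\vec f,E,\iota}(z_1,\dots,z_K)\to R_{e,\iota}(z_1,\dots,z_w).$$

(d) The goal follows from the conjunction of $R_{e,\iota}(z_1,\dots,z_w)$ over all $e$ and all $\iota\in\mathsf{code}(\mathsf{yes}_0)$.

There are at most $|P_h|\cdot K^{bw}\cdot K^K$ circuits, which gives the time bound. Write $R_e(\vec a)$ for the set of all $\iota$ such that $R_{e,\iota}(\vec a)$ is derived.

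*Soundness.* Let $U(\vec a)$ be the set of templates $\varphi$ with $\varphi=\varphi/\ker\vec a$ and $\varphi[\vec a]\in M$. Distinct members give distinct facts, so $|U(\vec a)|\le N$. We show by induction on derivations in $\Pi$ that
$$R_{\ker\vec a}(\vec a)\subseteq\mathsf{code}(U(\vec a)).$$

This is immediate for (a). Suppose that (c) derives $R_{\ker\vec a,\iota}(\vec a)$ from a $K$-tuple $\vec c$ extending $\vec a$. Consider the conjunct for $E=\ker\vec c$. Since $f_i^{-1}E=\ker(\vec c\circ f_i)$, the inputs used for its $i$-th argument lie in $\mathsf{code}(U(\vec c\circ f_i))$ by induction.

By monotonicity and Lemma 2, $\iota\in\mathsf{code}(\varphi)$ for some $\varphi=\beta_0\theta=G_{\pi,\vec f,E}(\varphi_1,\dots,\varphi_{b'})$ with $\varphi_i\in U(\vec c\circ f_i)$. Each fact $(\beta_i\theta)[\vec c]=\varphi_i[\vec c\circ f_i]$ is in $M$, so $\varphi[\vec a]=\varphi[\vec c]$ is in $M$ too. The variables of $\varphi$ have indices that are at most $w$ and least in their $E$-classes. Thus $\varphi\in U(\vec a)$, as required.

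*Completeness.* We claim that if $\varphi$ is a constant-free atom over $x_1,\dots,x_w$, the tuple $\vec a$ gives distinct values to the variables of $\varphi$, and $\varphi[\vec a]\in M$, then
$$\mathsf{code}(\varphi/e)\subseteq R_e(\vec a)\quad\text{for every }e.$$
Here $\varphi$ and $\varphi/e$ are templates, as they have no more distinct subterms than $\varphi[\vec a]$. We use induction on the derivation of $\varphi[\vec a]$. Input facts are covered by (a).

Suppose that $\pi$ derives $\varphi[\vec a]$ from $\alpha_1,\dots,\alpha_{b'}$. Extend $\vec a$ to a $K$-tuple $\vec c$ that contains all constants of these premises. For each such constant, choose one index at which it occurs in $\vec c$, choosing $j$ for $a_j$ whenever $x_j$ occurs in $\varphi$. Replacing constants by the variables with the chosen indices turns the inference into an instance $\psi_1\wedge\dots\wedge\psi_{b'}\to\varphi$ of $\pi$.

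Each $\psi_i$ has at most $w$ variables. Write it as $\varphi_if_i$, with $f_i$ injective on the variables of $\varphi_i$. Then $\varphi_i[\vec c\circ f_i]=\alpha_i$, and these variables receive distinct values. By induction, for every $E$,
$$\mathsf{code}(\varphi_i/f_i^{-1}E)\subseteq R_{f_i^{-1}E}(\vec c\circ f_i).$$
Moreover, $((\varphi_i/f_i^{-1}E)f_i)/E=\psi_i/E$, and identifying variables in an instance of $\pi$ gives an instance of $\pi$. So $G_{\pi,\vec f,E}$ maps the templates $\varphi_i/f_i^{-1}E$ to $\varphi/E$, which equals $\varphi/e$ if $E|_{[w]}=e$. Lemma 2 for singletons and monotonicity now yield every conjunct of (c), for each $\iota\in\mathsf{code}(\varphi/e)$. This proves the claim.

By completeness, (d) applies if $\mathsf{yes}_0\in M$. If (d) applies to $\vec a$, then soundness and Lemma 2(1) give $\mathsf{yes}_0\in U(\vec a)$, so $\mathsf{yes}_0\in M$. ∎

### A.3 The characterisations

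**Proof of Theorem 1.** For "if", choose a constant $c$ such that width and multiplicity on $\mathcal K$ are bounded by $w=c$ and $\mu=(h+2)^c$ in case 1, and by $w=2^{c(h+1)}$ and $\mu=2^w$ in case 2. The programs $\Pi_h$ from Lemma 3 meet the respective bounds of Lemma 1. Every prefix of a stream $D\in\mathcal K$ lies in $\mathcal K$. So the resulting program accepts $D$ iff $P$ accepts some prefix of $D$. By (2), this holds iff $P$ accepts $D$.

For "only if", we bound the depth of terms as usual, giving constants depth 0. By induction on derivations, a term of depth $d$ at some position yields a path to that position with at least $d-1$ special edges. This holds in the graph for $\mathsf{LWA}$ after forgetting time points. It also holds in the graph for $\mathsf{TLWA}$, since the window-free version of a rule application has the same head and keeps each body atom at one of the times where it was matched.

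Under weak acyclicity, the special edges of a path have distinct targets. The maximal depth $d$ is therefore $O(1)$ for $\mathsf{LWA}$ and $O(h+1)$ for $\mathsf{TLWA}$. Written as a tree, a fact has at most $z=2^{O(d+1)}$ symbols. Hence the width is at most $z$, and the multiplicity is at most $(h^{O(1)}+z)^{z}$. These are the claimed bounds. ∎

**Proof of Corollary 1.** A chase of width $w$ and multiplicity $\mu$ has at most $(n+c_P)^w\mu$ facts. With Theorem 1, this gives "only if". For "if" on the classes with few constants, the width is at most $n+c_P$ and the multiplicity is at most the chase size.

For the class of all streams, we use critical instances (Marnette 2009). Let $F_{h,m}$ contain, at each time point up to $h$, all extensional facts over $m$ fresh constants and those of $P$. Any map that fixes the constants of $P$ and sends the others to the fresh ones is a homomorphism from $D$ to $F_{h,m}$.

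If a fact of $\mathsf{ch}(P,D)$ has $k$ constants outside $P$, then (2) gives $m^k\le|\mathsf{ch}(P,F_{h,m})|$. Letting $m$ grow with $h$ fixed shows that $k=O(1)$ in case 1 and $k=2^{O(h)}$ in case 2. A map that is injective on this fact's support embeds all facts with that support into $\mathsf{ch}(P,F_{h,k+1})$. This gives the required multiplicity, and Theorem 1 applies. ∎

For lower bounds we use the existential pebble game (Kolaitis and Vardi 1995). Let $A,B$ be streams with the same horizon. A *$k$-strategy* is a non-empty set $H$ of partial maps from constants of $A$ to constants of $B$, each defined on at most $k$ constants, such that

- $H$ is closed under restriction;
- each $\gamma\in H$ maps every fact of $A(t)$ on whose constants it is defined into $B(t)$;
- each $\gamma\in H$ defined on fewer than $k$ constants extends within $H$ to any further constant of $A$.

**Lemma 4.** *Let the clauses of $P_h$ have at most $b\ge1$ body atoms, and let $P$ share no constant with $A$. If there is a $k$-strategy from $A$ to $B$, and $P$ accepts $A$ but not $B$, then $\mathsf{ch}(P,A)$ has width greater than $k/b$.*

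*Proof.* Suppose that the width is at most $k/b$, and let all maps fix the constants of $P$. We show that $\gamma(\alpha)\in\mathsf{ch}(P,B)$ whenever $\alpha\in\mathsf{ch}(P,A)$ and $\gamma\in H$ is defined on the constants of $A$ in $\alpha$. This holds for input facts.

For a derived fact $\alpha$, restrict $\gamma$ to the constants of $A$ in $\alpha$. These occur in the premises, which have at most $k$ constants in total. Extend $\gamma$ within $H$ to the premises, and apply the induction hypothesis and the same clause. Taking $\alpha=\mathsf{yes}_0$ gives a contradiction. ∎

**Proof of Theorem 2.** For item 1, streams in $\mathcal K_\rho$ have $2^{O(h)}$ facts. The query of a $\mathsf{TLWA}$ program is monotone by (2). By the bounds above, its chase on $\mathcal K_\rho$ can be computed in time $2^{2^{O(h)}}$.

Conversely, let $Q$ be monotone with fixed constants $C$ and decidable in this time. Up to renaming constants outside $C$, there are $2^{2^{O(h)}}$ streams of horizon $h$ in $\mathcal K_\rho$. For each one in $Q$, let $\Pi_h$ derive its goal from the conjunction of its facts, with the constants outside $C$ turned into variables. By monotonicity, $\Pi_h$ decides $Q$ on the streams of horizon $h$ in $\mathcal K_\rho$. Also by monotonicity, a stream is in $Q$ iff one of its prefixes is. Lemma 1 thus applies.

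For item 2, read facts $\mathsf{even}(a,b,c)$ and $\mathsf{odd}(a,b,c)$ as equations over $\mathbb F_2$ whose unknowns are the constants. Let $Q$ say that the system is unsolvable. This query is monotone and in polynomial time.

For all large $m$, there are unsolvable systems of at most $m$ such equations whose clausal forms need resolution width $\Omega(m)$, namely Tseitin formulas on cubic expanders (Ben-Sasson and Wigderson 2001). Let $A$ contain such a system, for $m=\rho(h)$, at time $h$ and nothing earlier. Let $B$ contain the eight true equations over constants 0 and 1 at time $h$ and nothing earlier. Then $A\in Q$ and $B\notin Q$, and both lie in $\mathcal K_\rho$ when $\rho(h)$ is large.

Atserias and Dalmau (2008) show that if a 3-CNF has no refutation of width $k\ge3$, then there is a non-empty family of partial assignments that falsify no clause and have the closure and extension properties of a $k$-strategy. This gives an $\Omega(\rho(h))$-strategy from $A$ to $B$. Choosing fresh constants for $A$, Lemma 4 shows that any program for $Q$ on $\mathcal K_\rho$ has width $\Omega(\rho(h))$. Programs in $\mathsf{TLWA}$ have width $2^{O(h)}$, so none expresses $Q$ on $\mathcal K_\rho$. ∎

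## B Proofs Section 4

### B.1 Rate three

We use a variant of the pebbling contradictions of Ben-Sasson and Wigderson (2001). The lower bound is inspired by the hardness of such formulas for resolution restricted to one polarity (see Buresh-Oppenheim and Pitassi 2007).

The *pyramid* of size $m$ has rows of $m,m-1,\dots,1$ vertices. The first row consists of the *sources* and the last of the *apex*. Every vertex that is not a source has the two vertices below it as predecessors. In the pebbling game, a pebble may be placed on a vertex whose predecessors all carry pebbles, and any pebble may be removed. Starting with no pebbles, reaching the apex requires at least $m$ pebbles at once (Cook 1974).

**Proof of Theorem 3.** *The constraints.* For Boolean variables, let $\mathsf{split}(a,b;z,z')$ denote the three constraints
$$a=z+z',\qquad z\le b,\qquad z'+b\le1.$$
Each has three solutions. Together they say $z=a\wedge b$ and $z'=a\wedge\neg b$.

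For $m\ge3$, the system $\Phi_m$ has variables $x_{u,1},\dots,x_{u,m}$ for each vertex $u$ of the pyramid of size $m$. Each $x_{u,i}$ has a unary constraint, which allows only 0 at the apex and both values elsewhere. For all $i<j$, there is a *pair constraint* $x_{u,i}+x_{u,j}\le1$.

In addition, each vertex $u$ has *chains*. Each chain has private variables $y_\ell,y'_\ell$ and the constraints
$$\mathsf{split}(y_{\ell-1},x_{u,\ell};y'_\ell,y_\ell)\quad(\ell\in[m]),\qquad y_m=0.$$
A source has one chain, with the further constraint $y_0=1$. A vertex with predecessors $v,v'$ has one chain for each $(i,j)\in[m]^2$, with the further constraints $\mathsf{split}(x_{v,i},x_{v',j};y_0,y'_0)$. We call $x_{v,i}$ and $x_{v',j}$ the *triggers* of this chain. A chain thus says that some $x_{u,\ell}$ is 1, provided that all its triggers are 1.

The system $\Phi_m$ has $O(m^5)$ constraints. List those of $\Phi_3,\Phi_4,\dots$ in a fixed, polynomial-time computable order, one per time point. Then $\Phi_m$ ends at a time $h_m=O(m^6)$. Pad the variable list of each constraint to length three by repeating its last variable.

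Let $\mathsf{con}$ be the extensional predicate. We define two streams of horizon $h_m$ and rate 3, both empty outside the time points of $\Phi_m$.

- $A_m$ uses the variables as constants. At the time of each constraint, it has one $\mathsf{con}$-fact, which lists the constraint's variables.
- $B_m$ uses constants 0 and 1. At the time of each constraint, it has one $\mathsf{con}$-fact for each solution of the constraint.

*The program.* On any stream, $P$ takes the facts at a constraint's time point as the allowed tuples of that constraint. It has three layers.

The first layer contains (3) and defines the layout of the constraints on stamps, by (D2) as in Lemma 1. A vertex $u$ is named by the stamp of the unary constraint of $x_{u,1}$. At time 0, this layer provides

- $\mathsf{vertex}(u)$, for the vertices named on the timeline;
- $\mathsf{val}(u,j,c)$, if the stream allows $c$ in the unary constraint of $x_{u,j}$;
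- $\mathsf{ok}(u,i,c,j,c')$, if $i<j$ and the stream allows $(c,c')$ in the pair constraint of $x_{u,i},x_{u,j}$.

The second layer builds words, one letter per time point, starting from a constant $\varepsilon$. Let $\chi$ abbreviate $\mathsf{ext}(U,W',W,Y)\wedge\mathsf{now}(J)$. The rules are
$$\begin{aligned}
@_0\mathsf{vertex}(U)&\to @_0\mathsf{word}(U,\varepsilon)\\
@_T\mathsf{word}(U,W)\wedge T'{=}T{+}1\wedge @_{T'}\mathsf{now}(J)\wedge @_0\mathsf{val}(U,J,Y)&\to\exists W'.\,@_{T'}\mathsf{ext}(U,W',W,Y)\\
@_{T'}\mathsf{ext}(U,W',W,Y)\wedge T'{=}T{+}1\wedge @_T\mathsf{let}(W,I,X)&\to @_{T'}\mathsf{let}(W',I,X)\\
\chi\wedge @_0\mathsf{now}(I)&\to\mathsf{let}(W',J,Y)\wedge\mathsf{chk}(W',I)\\
\chi\wedge\mathsf{chk}(W',I)\wedge @_0\mathsf{next}(I,I')\wedge\mathsf{let}(W',I',X)\wedge @_0\mathsf{ok}(U,I',X,J,Y)&\to\mathsf{chk}(W',I')\\
\chi\wedge\mathsf{chk}(W',I)\wedge @_0\mathsf{next}(I,J)&\to\mathsf{word}(U,W').
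\end{aligned}\tag{5}$$
Here $\mathsf{let}$ records the letters of a word, and $\mathsf{chk}$ compares the new letter with all earlier ones. By induction on $j$, the facts $\mathsf{word}_j(u,\cdot)$ correspond bijectively to the sequences of values for $x_{u,1},\dots,x_{u,j}$ that the stream allows in the unary and pair constraints. For $u$ in the pyramid of size $m$, call the words of length $m$ *complete*.

The third layer copies complete words and their letters into fresh predicates at time 0. It marks a complete word of $u$ as *good* if there are good words for the predecessors of $u$, if any, such that all chains of $u$ are satisfiable in the stream with the $x$-variables fixed by these words. For one chain, this is a Datalog recursion on $\ell$ that keeps the chain's indices, at most three words, and the value of $y_\ell$. The conjunction over all $(i,j)$ uses (D1). The program accepts if some apex has a good word.

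No edge of the dependency graph leads to an earlier layer, and all special edges end in $\mathsf{ext}$. Within the second layer, no edge goes back in time and every special edge goes forward. Hence $P\in\mathsf{TLWA}$.

*Chase size.* Fix a stream of rate 3, a vertex $u$, and $j\le h$. View each word $c_1\cdots c_j$ of $u$ as the set $\{(i,c_i):i\in[j]\}$, in a ground set of size at most $3j$.

This family shatters no two-element set. Two elements with the same position never occur together. Shattering two elements with different positions would require four allowed tuples in their pair constraint. By the Sauer–Shelah lemma (Sauer 1972), a family over $N$ points that shatters no pair has at most $N+1$ members. So there are at most $3j+1$ words.

Each word has at most three extensions, and there are at most $h+1$ vertices. The chase therefore has polynomially many terms and, as arities are fixed, polynomially many facts. This proves item 1.

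*Answers.* On $A_m$, the word $x_{u,1}\cdots x_{u,m}$ is good for every vertex $u$ of $\Phi_m$, so $P$ accepts. On $B_m$, every good word contains a 1, by induction along the pyramid, whereas the only complete word of the apex is $0^m$. Other pyramids have no complete words. So $P$ rejects $B_m$.

*A strategy.* Let $k=\lfloor m/3\rfloor$. A *state* is a partial map $s$ from vertices to $[m]$ whose domain is a pebble configuration reachable with fewer than $m$ pebbles. Its domain never contains the apex.

Define an assignment $\sigma_s$ by setting $x_{u,\ell}=1$ iff $s(u)=\ell$. Give the private variables of chains the values forced by $\mathsf{split}$ and, at sources, by $y_0=1$. Call a chain *active* if $y_0=1$. The only constraints that $\sigma_s$ violates are the constraints $y_m=0$ of active chains whose vertex is outside $\operatorname{dom}s$.

Call a set $Y$ of variables *safe* for $s$ if each active chain with a private variable in $Y$ has its vertex in $\operatorname{dom}s$. Let $H$ consist of all $\sigma_s|_Y$ with $Y$ safe for $s$ and $|Y|\le k$. This set is non-empty and closed under restriction, and its members violate no constraint. It remains to extend $\sigma_s|_Y$, where $|Y|<k$, to a variable $z$.

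The value of a variable in $Y$, and its safety condition, depend only on $s$ at its vertex and at that vertex's predecessors. By removing all other pebbles, we may assume $|\operatorname{dom}s|\le3|Y|\le m-3$. If $Y\cup\{z\}$ is safe, we are done.

Otherwise $z$ is private to an active chain of a vertex $u\notin\operatorname{dom}s$. All predecessors of $u$ then carry pebbles, so $u$ may be pebbled. Choose $\ell$ such that $x_{u,\ell}$ is neither in $Y$ nor a trigger of a chain with a private variable in $Y$. This is possible because each member of $Y$ excludes at most one $\ell$.

Then $s'=s\cup\{u\mapsto\ell\}$ is a state, and the only $x$-variable that changes is $x_{u,\ell}\notin Y$. Consider a chain with a private variable in $Y$. Its triggers keep their values, so its activity is unchanged. If its vertex is not $u$, all its values are unchanged. If its vertex is $u$, it is inactive by safety, so its private variables depend only on its triggers and are again unchanged. Thus $\sigma_{s'}|_Y=\sigma_s|_Y$, and $Y\cup\{z\}$ is safe for $s'$. Hence $H$ is a $k$-strategy from $A_m$ to $B_m$.

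*The lower bound.* Let $P'$ agree with $P$ at rate 3, and choose the constants of $A_m$ outside both programs. By Lemma 4, some fact of $\mathsf{ch}(P',A_m)$ contains $\Omega(m)$ constants of $A_m$. For $h\ge h_m$, every map from the constants of $A_m$ to the two constants of $F_h$ is a homomorphism. By (2), this fact has $2^{\Omega(m)}$ distinct images in $\mathsf{ch}(P',F_h)$. The largest $m$ with $h_m\le h$ is $\Omega(h^{1/6})$, which proves item 2. The last claim follows because programs in $\mathsf{LWA}$ have polynomial chase size. ∎

### B.2 Rate two

We use the lifting theorem of Garg et al. (2020) in the following form. Let $\Psi$ be an unsatisfiable CNF on variables $[k]$, with three variables per clause, that needs resolution width $w$. Let $M=k^\delta$, for a sufficiently large absolute constant $\delta$. Consider pairs $(C,\vec a)$, where $C$ is a clause on variables $j_1,j_2,j_3$ and $\vec a\in[M]^3$. For $x\in[M]^k$ and $y\in\{0,1\}^{k\times M}$, put
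$$Z_x=\{(C,\vec a):a_i=x_{j_i}\text{ for all }i\},\qquad Z^y=\{(C,\vec a):(y_{j_i,a_i})_{i\le3}\text{ satisfies }C\}.$$
Then a monotone circuit that accepts all $Z_x$ and rejects all $Z^y$ has size $k^{\Omega(w)}$. Indeed, each element of $Z_x\setminus Z^y$ names a clause falsified by the assignment $(y_{j,x_j})_j$. The circuit thus yields a rectangle-dag for the search problem of $\Psi$ composed with the index gadget, and their theorem bounds the size of such dags.

**Proof of Theorem 4.** Tseitin formulas on an explicit family of cubic expanders give polynomial-time constructible formulas $\Psi_k$, for infinitely many $k$, with $k$ variables, $O(k)$ clauses, and resolution width $\Omega(k)$. For each large such $k$, reserve distinct time points $\langle j\rangle$, $\langle j,a\rangle$, and $\langle C,\vec a\rangle$ consecutively in $[2^k,2^{k+1})$, where $j\in[k]$ and $a\in[M]$. There is one unary extensional predicate $p$.

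For each of these $k$ with $2^k\le h$, the program $P$ builds all words $c_1\cdots c_k$ such that $p(c_j)$ holds at $\langle j\rangle$. It uses (5), with the last two rules replaced by $\chi\to\mathsf{word}(U,W')$. It accepts if, for some complete word, every clause $C$ on $j_1,j_2,j_3$ has a triple $\vec a$ such that

- some fact holds at $\langle C,\vec a\rangle$, and
- $p(c_{j_i})$ holds at $\langle j_i,a_i\rangle$ for $i=1,2,3$.

This test is definable by (D1) and (D2), and $P\in\mathsf{TLWA}$ as before. At rate $r$, there are at most $r^k\le h^{\log_2r}$ words for each $k$ and each length. So the chase is polynomial for fixed $r$.

Suppose that $P'\in\mathsf{LWA}$ agrees with $P$ on $\mathcal K_2$. Fix $k$, put $h=2^{k+1}-1$, and take fresh constants $d$ and $d_{j,a}$. For a set $Z$ of pairs, define a stream $S_Z$ of horizon $h$. It contains $p(d_{j,a})$ at $\langle j\rangle$ and at $\langle j,a\rangle$ for all $j,a$. It also contains $p(d)$ at $\langle C,\vec a\rangle$ for all $(C,\vec a)\in Z$, and nothing else.

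Keeping only the facts about $d$ and the $d_{j,x_j}$ in $S_{Z_x}$ leaves a stream of rate 1 that $P$ accepts. By (2), $P'$ accepts $S_{Z_x}$. The map $d_{j,a}\mapsto y_{j,a}$ sends $S_{Z^y}$ to a stream of rate 2. This stream is rejected by $P$, since an accepted word would satisfy $\Psi_k$. By (2), $P'$ rejects $S_{Z^y}$.

Finally, we turn $P'$ into a monotone circuit, as Afrati et al. (1995) do for Datalog. Every $\mathsf{ch}(P',S_Z)$ lies within the chase for the set of all pairs, which has $h^{O(1)}$ facts. Ground $P'_h$ over these facts and unroll the fixpoint iteration. This gives a monotone circuit of size $h^{O(1)}=2^{O(k)}$ that decides from $Z$ whether $P'$ accepts $S_Z$. For large $k$, this contradicts the lower bound $k^{\Omega(k)}$. ∎
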